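# The Minimax Error of Planning Over a Model Learned from Structural Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the transition probabilities of a discounted Markov decision process are known Lipschitz functions of some unknown parameters, one can estimate the parameters and plan over the resulting model. For this setting, Shen et al. gave a bound on the error in the optimal Q function that is quadratic in the effective horizon $\beta$ and grows with the number of state-action pairs. We show that, under the same assumptions and for any adaptive exploration rule, $n\gtrsim\log(1/\delta)$ samples per parameter give error $O\big(\beta^{3/2}L\sqrt{(v+\lambda\log(1/\delta))/n}\big)$ with probability $1-\delta$. Here $L$ is the Lipschitz constant, $v$ is the sum of the variances of the parameter observations, and $\lambda\le v$ bounds their covariance in operator norm. We prove a lower bound that matches in all of these quantities, and we determine the exact leading constant of the minimax error at high confidence. The extremal system is a nearly symmetric random walk.

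## I. INTRODUCTION

In many control problems, a few numbers such as arrival and service rates determine a very large transition matrix. Shen, Kuwaranancharoen, Ayoub, Mercati and Sundaram [1] formalized this situation for model-based reinforcement learning (RL). Their Markov decision process (MDP) has $N$ state-action pairs, discount factor $\gamma$ and horizon $\beta=1/(1-\gamma)$. Its transition matrix depends on $m$ parameters with relative Lipschitz constant $L$. After $k$ transitions, each parameter $i$ has been observed at least $n_k$ times, with variance $\sigma_i^2$. Their main theorem bounds the error in the optimal Q function, with probability $1-\delta$, by

$$
\frac{\gamma\beta^2L\sum_i\sigma_i}{\sqrt{n_k}}+\Big(\frac{4\beta^3}{n_k}\log\frac{4N}{\delta}\Big)^{\frac12}+\Big(\frac{5(\gamma\beta^2)^{4/3}}{n_k}\log\frac{12N}{\delta}\Big)^{\frac34}+\frac{3\beta^3}{n_k}\log\frac{24N}{\delta}. \tag{1}
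$$

The resulting sample complexity is of order $\beta^4$, and no lower bound is given. The aim of this paper is to *determine the smallest error that can be guaranteed in this framework*.

### Related Work

For unstructured MDPs with a generative model, Azar, Munos and Kappen [2] obtained the optimal $\beta^3$ sample complexity for estimating the Q function. Zurek and Chen [3] recently settled policy learning up to constants. Wang, Yan and Fan [4] proved a $\beta^3$ rate when every row of the transition matrix is a convex combination of sampled anchor rows. These results require the rows to be sampled directly or through anchors, which [1] does not assume. For parametric MDPs, Schnitzer, Abate and Parker [5] construct probably approximately correct (PAC) uncertainty sets in parameter space.

If model error is measured in total variation, the factor $\beta^2$ in the simulation lemma cannot be improved for small errors [6]. Hellinger and variance arguments are known to give a better dependence on the horizon. The closest work of this kind is by Wang, Zhou, Lui and Sun [7], whose bounds involve the size of the model class and an eluder dimension or a coverage coefficient. The exponent $3/2$ by itself is therefore to be expected from [2], [7]. Those results do not give the minimax rate or its constant in the present framework.

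For independent, fully observed vectors with finite variance, Lugosi and Mendelson [8] and Catoni and Giulini [9] estimate the mean at a sub-Gaussian rate. Chugg, Wang and Ramdas [10] give related confidence sets under martingale dependence. Here each transition reveals only some coordinates, and the exploration rule chooses them adaptively.

Our results go beyond this work in three respects.

(1) We find the best constant in the simulation lemma for relative errors, for every $\gamma$ (Lemmas 4.4 and 5.1).

(2) We replace $\beta^2$ by $\beta^{3/2}$, replace $\sum_i\sigma_i$ by $(\sum_i\sigma_i^2)^{1/2}$, and remove $N$ (Theorem 4.7). The theorem allows adaptive exploration and also controls the learned policy. Its first part concerns the sample-mean estimator of [1] and has a lower-order term involving the range of the observations. Its second part uses a different estimator and involves second moments only.

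(3) We prove a lower bound that matches in every parameter, and also in the leading constant as $\delta\to0$ (Theorem 5.2 and Corollary 5.3). It shows that the confidence term must depend on $L$, so that (1) can fail for small $\delta$ (Remark 5.4).

## II. PRELIMINARIES

**Notations:** We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm. For $\delta\in(0,1)$, put $\ell:=\log(4/\delta)>1$. The simple symmetric random walk started at $0$ is denoted by $(W_t)$.

Let $M=\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ be an MDP with $\gamma\in(0,1)$, and let $\mathcal Z=\mathcal S\times\mathcal A$. Policies are stationary and deterministic. For a transition kernel $P'$ and a policy $\pi$, set

$$
Q^\pi_{P'}(z)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi_{P'}[R(z_t)\mid z_0=z],\qquad V^\pi_{P'}(s)=Q^\pi_{P'}(s,\pi(s)).
$$

Their maxima over $\pi$ are $Q^*_{P'}$ and $V^*_{P'}$. We omit the subscript when $P'=P$.

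We use three standard facts.

* *Ville's inequality.* A nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.
* *Bernstein's bound.* If $\mathbb EY=0$, $|Y|\le b$ and $\mathbb EY^2\le\sigma^2$, then $\log\mathbb Ee^{\theta Y}\le\frac{\sigma^2\theta^2}{2(1-b\theta/3)}$ for $0<\theta<3/b$.
* *The Donsker–Varadhan inequality.* For probability measures $\rho,\rho_0$ and a $\rho$-integrable function $F$, we have $\mathbb E_\rho F\le\mathrm{KL}(\rho\|\rho_0)+\log\mathbb E_{\rho_0}e^F$.

## III. PROBLEM FORMULATION

Throughout, $\mathcal S$ and $\mathcal A$ are finite and $R$ takes values in $[0,1]$. Only $P$ is unknown.

The learner observes transitions $(z_t,s'_t)$ for $t=1,2,\dots$. For some filtration $(\mathcal F_t)$, the pair $z_t$ is $\mathcal F_{t-1}$-measurable, and $s'_t$ is $\mathcal F_t$-measurable with conditional law $P(\cdot|z_t)$ given $\mathcal F_{t-1}$. We call any such mechanism an *exploration rule*. Examples are generative models and single trajectories under history-dependent controls. From the first $k$ transitions, the learner must estimate $Q^*$ and choose a policy.

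## IV. PARAMETER ESTIMATION AND EVALUATION ERROR ANALYSIS

We work under the three assumptions of [1].

**Assumption 4.1.** There is a known family of transition kernels $(P_\mu)_{\mu\in\Theta}$, with $\Theta\subset\mathbb R^m$ compact, such that $P=P_{\mu^*}$ for some $\mu^*\in\Theta$.

**Assumption 4.2.** For each $i$ there are a known nonempty set $\mathcal U_i\subseteq\mathcal Z$ and a known function $X_i(z,s')$ with the following property. If $z\in\mathcal U_i$ and $s'\sim P(\cdot|z)$, then $X_i(z,s')$ has mean $\mu_i^*$ and variance at most $\sigma_i^2$, where $\sigma_i>0$.

**Assumption 4.3.** For all $\mu,\mu'\in\Theta$ and all $z,s'$,
$$|P_\mu(s'|z)-P_{\mu'}(s'|z)|\le L\,P(s'|z)\,\|\mu-\mu'\|_2 .$$

Set $X_i(z,\cdot)=0$ for $z\notin\mathcal U_i$, and write $X=(X_1,\dots,X_m)$. Define

$$
n_{k,i}=\#\{t\le k:z_t\in\mathcal U_i\},\qquad n_k=\min_i n_{k,i},\qquad v=\sum_i\sigma_i^2 .
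$$

Let $\lambda\in[\max_i\sigma_i^2,\,v]$ bound the largest eigenvalue of the covariance of $X(z,s')$ for every $z$. This is no extra assumption, because $\lambda=v$ is always admissible. For uncorrelated coordinates one can take $\lambda=\max_i\sigma_i^2$.

Let $b_i$ be the maximum of $|X_i(z,s')-\mu_i^*|$ over $z\in\mathcal U_i$ and $s'$ with $P(s'|z)>0$. Put $b=(\sum_ib_i^2)^{1/2}$, which is automatically finite.

**The plug-in estimator.** Let $\bar\mu_{k,i}$ be the average of the $n_{k,i}$ observations of $X_i$. Let $\hat\mu_k$ be a point of $\Theta$ nearest to $\bar\mu_k$, and put $Q_k^*=Q^*_{P_{\hat\mu_k}}$. This is the estimator of [1] whenever $\bar\mu_k\in\Theta$. We have

$$\|\hat\mu_k-\mu^*\|_2\le c_\Theta\|\bar\mu_k-\mu^*\|_2, \tag{2}$$

where $c_\Theta=1$ if $\Theta$ is convex and $c_\Theta=2$ otherwise.

**The midpoint estimator.** Fix $n$ and $\delta$. Let $D_t$ be the diagonal matrix whose $i$-th entry is $1$ if $z_t\in\mathcal U_i$ and $n_{t,i}\le n$, and $0$ otherwise. It is $\mathcal F_{t-1}$-measurable. Moreover $\sum_{t\le k}D_t\preceq nI$, with equality when $n_k\ge n$. Put

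$$
\xi_t(\mu)=D_t\big(X(z_t,s'_t)-\mu\big),\qquad \phi(x)=1+x+\frac{x^2}2,
$$
$$
\nu=\frac{2\ell}{v+\sqrt{2\lambda\ell v}},\qquad A=\lambda+\frac1\nu,\qquad K=\nu v+2\ell .
$$

For $g\in\mathbb R^m$, let $\rho_g$ be the Gaussian law with mean $g$ and covariance $(\nu/n)I$. Let $\mathcal C_k$ be the set of $\mu\in\Theta$ that pass both of the following tests:

$$
\sum_{t\le k}\log\Big(1+\frac{\ell}{nv}\|\xi_t(\mu)\|_2^2\Big)\le2\ell, \tag{3}
$$
$$
\sum_{t\le k}\mathbb E_{\theta\sim\rho_g}\log\phi\big(\langle\theta,\xi_t(\mu)\rangle\big)\le\frac{nA\|g\|_2^2+K}{2}\quad\text{for all }g\in\mathbb R^m. \tag{4}
$$

Define
$$
\widetilde Q_k(z)=\frac12\Big(\sup_{\mu\in\mathcal C_k}Q^*_{P_\mu}(z)+\inf_{\mu\in\mathcal C_k}Q^*_{P_\mu}(z)\Big),
$$
with $\widetilde Q_k=0$ if $\mathcal C_k$ is empty.

The function $\phi$ comes from Catoni [11] and the Gaussian smoothing from [9]. In [9] the data are centered by sample splitting. We center at each candidate $\mu$ and compare candidates through a pointwise inequality, which accommodates the adaptive masks $D_t$.

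The bounds are expressed through

$$
\kappa:=\frac{\gamma\beta}{2\sqrt{1-\gamma^2}}=\frac{\gamma\beta^{3/2}}{2\sqrt{1+\gamma}},\qquad
\omega(\eta):=\begin{cases}\min\big\{\gamma\beta,\ \frac{\kappa\eta}{1-\eta}\big\},&0\le\eta<1,\\ \gamma\beta,&\eta\ge1.\end{cases}
$$

Bounding the minimum by the average with weights $\eta$ and $1-\eta$ gives

$$\omega(\eta)\le(\kappa+\gamma\beta)\eta\le\tfrac32\gamma\beta^{3/2}\eta , \tag{5}$$

and this clearly holds for $\eta\ge1$ as well.

Lemma 4.4 converts model error into value error. Lemmas 4.5 and 4.6 control the parameter error.

**Lemma 4.4.** *Let $P,P_0,P_1$ be kernels such that $|P_0-P|$, $|P_1-P|$ and $|P_1-P_0|$ are all at most $\eta P$ entrywise. Then $\|Q^\pi_{P_1}-Q^\pi_{P_0}\|\le\omega(\eta)$ for every policy $\pi$. Consequently $\|Q^*_{P_1}-Q^*_{P_0}\|\le\omega(\eta)$.*

*Proof.* The bound $\gamma\beta$ holds because the rewards at time $0$ agree. Suppose $\eta<1$, and put $c=\eta/(1-\eta)$ and $P_u=(1-u)P_0+uP_1$ for $u\in[0,1]$. Each $P_u$ has the same support as $P$, and $P_u\ge(1-\eta)P$.

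Fix $\pi$ and $z_0$, and let $\mathbb E_u$ denote expectation over trajectories of $P_u$. Differentiating the probability of each finite trajectory gives the likelihood-ratio formula [12]

$$
\frac{d}{du}\mathbb E_uR(z_t)=\mathbb E_u[R(z_t)S_t],\qquad S_t=\sum_{j=1}^t\frac{(P_1-P_0)(s_j|z_{j-1})}{P_u(s_j|z_{j-1})}.
$$

Under $\mathbb E_u$, the process $(S_t)$ is a mean-zero martingale with increments in $[-c,c]$. We may therefore replace $R$ by $R-\frac12$, so the derivative is at most $\frac12\mathbb E_u|S_t|$ in absolute value.

We compare $S_t$ with $cW_t$ by Hoeffding's convexity argument [13]. The function $\psi_j(x)=\mathbb E|x+cW_j|$ is convex. Hence any centered $Y\in[-c,c]$ satisfies

$$\mathbb E\psi_j(x+Y)\le\tfrac12\psi_j(x+c)+\tfrac12\psi_j(x-c)=\psi_{j+1}(x).$$

Applying this conditionally to the increments of $S_t$, from last to first, gives $\mathbb E_u|S_t|\le\psi_t(0)=c\,\mathbb E|W_t|$.

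Finally, $\mathbb E|W_t|=\sum_{j<t}\Pr(W_j=0)$ and $\sum_j\gamma^j\Pr(W_j=0)=(1-\gamma^2)^{-1/2}$. Thus $\sum_t\gamma^t\mathbb E|W_t|=2\kappa$. Integrating over $u$ and summing over $t$ with weights $\gamma^t$ yields the bound $c\kappa$. Maximizing over $\pi$ gives the claim for $Q^*$. ∎

**Lemma 4.5.** *Under Assumption 4.2, fix $n\ge1$. With probability at least $1-\delta$, every $k$ with $n_k\ge n$ satisfies*

$$
\|\bar\mu_k-\mu^*\|_2\le r_1:=\Big(1+\frac1\ell\Big)\Big(\sqrt{\frac{2v\ell}{n}}+\frac{b\ell}{3n}\Big).
$$

*Proof.* Let $Y_i=\sup\{|\bar\mu_{k,i}-\mu_i^*|:n_{k,i}\ge n\}$, with $\sup\emptyset=0$. We first bound each $Y_i$ by the usual line-crossing argument [14]. For $0<\theta<3/b_i$ and either sign, Bernstein's bound shows that

$$
\exp\Big(\pm\theta\sum_{t\le k:\,z_t\in\mathcal U_i}\big(X_i(z_t,s_t')-\mu_i^*\big)-\frac{n_{k,i}\,\sigma_i^2\theta^2}{2(1-b_i\theta/3)}\Big)
$$

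is a supermartingale in $k$. Given $x>0$, take $1/\theta=b_i/3+\sigma_i\sqrt{n/(2x)}$. Ville's inequality gives

$$
\Pr\big(Y_i>g_i(x)\big)\le2e^{-x},\qquad g_i(x):=\sigma_i\sqrt{\frac{2x}n}+\frac{b_ix}{3n}.
$$

We combine the coordinates by convexity, as in the averaging of dependent p-values [15]. For $c\ge1$ we have $g_i(c\ell)\le c\,g_i(\ell)$. Therefore

$$
\mathbb E\big(Y_i^2-g_i(\ell)^2\big)_+\le g_i(\ell)^2\int_1^\infty4c\,e^{-c\ell}\,dc=\delta\,g_i(\ell)^2\,(\ell^{-1}+\ell^{-2}).
$$

Put $\Gamma^2=\sum_ig_i(\ell)^2$. Summing over $i$ and applying Markov's inequality,

$$
\Pr\Big(\sum_iY_i^2>(1+\ell^{-1})^2\Gamma^2\Big)\le\delta\,\frac{\ell^{-1}+\ell^{-2}}{2\ell^{-1}+\ell^{-2}}\le\delta .
$$

The triangle inequality gives $\Gamma\le\sqrt{2v\ell/n}+b\ell/(3n)$. ∎

**Lemma 4.6.** *Under Assumptions 4.1 and 4.2, fix $n>12\ell$. With probability at least $1-\delta$, we have $\mu^*\in\mathcal C_k$ for all $k$. For any data with $n_k\ge n$, the Euclidean diameter of $\mathcal C_k$ is at most $2r_2$, where*

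$$r_2:=\frac{\sqrt{2\lambda\ell}+\sqrt{2v}}{\sqrt{n-12\ell}}.$$

*Proof. Step 1: coverage.* The vectors $\xi_t=\xi_t(\mu^*)$ are martingale differences. Their conditional covariances $\Sigma_t$ satisfy $\Sigma_t\preceq\lambda D_t$ and $(\Sigma_t)_{ii}\le\sigma_i^2(D_t)_{ii}$. Hence

$$\sum_{t\le k}\Sigma_t\preceq n\lambda I,\qquad\sum_{t\le k}\operatorname{tr}\Sigma_t\le nv. \tag{6}$$

With $a=\ell/(nv)$, the product $\prod_{t\le k}(1+a\|\xi_t\|_2^2)e^{-a\operatorname{tr}\Sigma_t}$ is a supermartingale. By Ville's inequality and (6), $\mu^*$ passes (3) for all $k$, except with probability $e^{-\ell}$.

For each $\theta$, the product

$$Z_k(\theta)=\prod_{t\le k}\phi(\langle\theta,\xi_t\rangle)\,e^{-\theta^\top\Sigma_t\theta/2}$$

is a positive supermartingale, and so is $\mathbb E_{\theta\sim\rho_0}Z_k(\theta)$. Except with probability $e^{-\ell}$, the latter never exceeds $e^\ell$. On that event, the Donsker–Varadhan inequality gives

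$$\mathbb E_{\theta\sim\rho_g}\log Z_k(\theta)\le \frac{n\|g\|_2^2}{2\nu}+\ell\qquad\text{for all }g,k.$$

By (6), $\sum_{t\le k}\mathbb E_{\rho_g}\theta^\top\Sigma_t\theta\le n\lambda\|g\|_2^2+\nu v$. These two bounds give (4). The total failure probability is at most $2e^{-\ell}<\delta$.

*Step 2: a pointwise inequality.* We claim that for all real $x,x'$, with $s=x+x'$,

$$\log\phi(x)+\log\phi(x')\ge s-s^2/4. \tag{7}$$

Put $c=1+s/2$ and $w=(1+x)(1+x')$, so that $w\le c^2$. From $2\phi(x)=1+(1+x)^2$ we obtain $4\phi(x)\phi(x')=4c^2+(1-w)^2$.

* If $s\ge0$, then $\phi(x)\phi(x')\ge c^2$, and $2\log c\ge s-s^2/4$.
* If $-2\le s<0$, then $w\le c^2\le1$. Hence $\phi(x)\phi(x')\ge(1+c^2)^2/4=\phi(s/2)^2\ge e^s$, because $\phi(u)\ge e^u$ for $u\le0$.
* If $s<-2$, then $\phi(x)\phi(x')\ge1/4>e^s$.

This proves (7).

*Step 3: a crude diameter bound.* Suppose $n_k\ge n$, and let $\mu\ne\mu'$ belong to $\mathcal C_k$. Write $\mu'-\mu=2re$ with $r>0$ and $\|e\|_2=1$. The weights $w_t=\|D_te\|_2^2$ lie in $[0,1]$ and sum to $n$.

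Since $\xi_t(\mu)-\xi_t(\mu')=2rD_te$, we have $\|\xi_t(\mu)\|_2^2+\|\xi_t(\mu')\|_2^2\ge2r^2w_t$. Adding (3) for $\mu$ and $\mu'$ and using concavity of the logarithm,

$$4\ell\ge\sum_t\log(1+2ar^2w_t)\ge n\log(1+2ar^2).$$

Now $e^x-1\le5x/4$ on $[0,1/3]$, and $\nu\le2\ell/v$. It follows that

$$\nu r^2\le2\ell r^2/v\le5\ell. \tag{8}$$

*Step 4: the final bound.* Let $\alpha>0$ and $\theta\sim\rho_{\alpha e}$, so that $-\theta\sim\rho_{-\alpha e}$. The variable

$$\langle\theta,\xi_t(\mu)\rangle+\langle-\theta,\xi_t(\mu')\rangle=2r\langle\theta,D_te\rangle$$

has mean $2r\alpha w_t$ and second moment at most $4r^2(\alpha^2+\nu/n)w_t$. Add (4) for $(\mu,\alpha e)$ and for $(\mu',-\alpha e)$, and apply (7). This gives

$$2nr\alpha-r^2(n\alpha^2+\nu)\le nA\alpha^2+K.$$

Choosing $\alpha=r/(A+r^2)$ yields

$$nr^2\le(A+r^2)(K+\nu r^2)=AK+r^2(K+\nu A+\nu r^2).$$

Here $K\le4\ell$ and $\nu A=\nu\lambda+1\le3\ell$. Together with (8), this gives $(n-12\ell)r^2\le AK$. With $p=\sqrt{2\lambda\ell}$ and $q=\sqrt v$,

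$$AK=\frac{(p^2+pq+q^2)(p+2q)}{p+q}=(p+q)^2+\frac{q^3}{p+q}\le(p+\sqrt2\,q)^2 .$$

Thus $r\le r_2$. ∎

We can now state the main upper bound.

**Theorem 4.7.** *Let Assumptions 4.1–4.3 hold. Fix an exploration rule, an integer $n\ge1$ and $\delta\in(0,1)$. Each of the following statements holds with probability at least $1-\delta$, simultaneously for all $k$ with $n_k\ge n$ and all reward functions with values in $[0,1]$.*

*(a) The plug-in estimator, and any policy $\hat\pi$ optimal for $P_{\hat\mu_k}$, satisfy*
$$\|Q^*-Q_k^*\|\le\omega(c_\Theta Lr_1),\qquad\|V^*-V^{\hat\pi}\|\le2\,\omega(c_\Theta Lr_1).$$

*(b) If $n>12\ell$, the midpoint estimator, and any policy $\tilde\pi$ optimal for some $P_\mu$ with $\mu\in\mathcal C_k$, satisfy*
$$\|Q^*-\widetilde Q_k\|\le\tfrac12\,\omega(2Lr_2),\qquad\|V^*-V^{\tilde\pi}\|\le2\,\omega(2Lr_2).$$

*In particular, for $n\ge24\ell$,*
$$
\|Q^*-\widetilde Q_k\|\le3\gamma\beta^{3/2}L\,\frac{\sqrt v+\sqrt{\lambda\log(4/\delta)}}{\sqrt n}. \tag{9}
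$$

*Proof.* The events of Lemmas 4.5 and 4.6 do not involve the reward function. If $\pi'$ is optimal for a kernel $P'$, then

$$0\le V^*-V^{\pi'}=(V^*-V^*_{P'})+(V^{\pi'}_{P'}-V^{\pi'})\le2\max_\pi\|Q^\pi-Q^\pi_{P'}\|. \tag{10}$$

For (a), work on the event of Lemma 4.5. By (2) and Assumption 4.3, Lemma 4.4 applies with $P_0=P$, $P_1=P_{\hat\mu_k}$ and $\eta=c_\Theta Lr_1$. Combining it with (10) gives both claims.

For (b), work on the event of Lemma 4.6. If $\mu,\mu'\in\mathcal C_k$, then $\mu,\mu',\mu^*$ are pairwise within distance $2r_2$. So Lemma 4.4 applies to $P_\mu$ and $P_{\mu'}$ with $\eta=2Lr_2$. For each $z$, the set $\{Q^*_{P_\mu}(z):\mu\in\mathcal C_k\}$ therefore has diameter at most $\omega(2Lr_2)$, and it contains $Q^*(z)$. This proves the first claim, and (10) gives the second. For $n\ge24\ell$ we have $r_2\le2(\sqrt v+\sqrt{\lambda\ell})/\sqrt n$, so (9) follows from (5). ∎

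**Remark 4.8.** The threshold $n$ is deterministic, whereas $n_k$ may be random. To obtain bounds in terms of the observed $n_k$, apply the theorem with $n=2^j$ and failure probability $\delta/((j+1)(j+2))$ for each admissible $j\ge0$. This costs a factor of two in $n$ and an additive $2\log(2+\log_2n_k)$ in $\ell$.

**Remark 4.9.** The rates hold under a weaker condition than Assumption 4.3. Suppose only that $\chi^2\big(P_1(\cdot|z)\,\|\,P(\cdot|z)\big)\le\eta^2$ for all $z$, and take $P_0=P$ in the proof of Lemma 4.4. For $u<1$ we have $P_u\ge(1-u)P$, so $\mathbb E_uS_t^2\le t\eta^2/(1-u)$. Integration over $u$ and the Cauchy–Schwarz inequality give

$$\|Q^\pi_{P_1}-Q^\pi\|\le\eta\sum_{t\ge1}\gamma^t\sqrt t\le\gamma\beta^{3/2}\eta. \tag{11}$$

Thus, if $\chi^2(P_\mu(\cdot|z)\|P(\cdot|z))\le L^2\|\mu-\mu^*\|_2^2$ for all $\mu$ and $z$, the two Q estimates have errors at most $c_\Theta\gamma\beta^{3/2}Lr_1$ and $2\gamma\beta^{3/2}Lr_2$.

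**Corollary 4.10.** *Under Assumptions 4.1–4.3, for every $\epsilon>0$, any number*
$$n\ge\max\Big\{24\ell,\ \frac{18\gamma^2\beta^3L^2(v+\lambda\ell)}{\epsilon^2}\Big\}$$
*of samples per parameter suffices for $\|Q^*-\widetilde Q_k\|\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* Use (9) and $(\sqrt v+\sqrt{\lambda\ell})^2\le2(v+\lambda\ell)$. ∎

For $m$ uncorrelated parameters of unit variance, the first term of (1) alone requires $n\ge\gamma^2\beta^4L^2m^2/\epsilon^2$. Corollary 4.10 replaces $\beta^4m^2$ by $\beta^3(m+\ell)$, up to a constant.

## V. AN EXTREMAL EXAMPLE AND A MATCHING LOWER BOUND

The proof of Lemma 4.4 points to the random walk as the most sensitive system. Fix an integer $B\ge1$ and $h\in(-1,1)$. Consider the chain on $\{-B,\dots,B\}$ that is absorbed at $\pm B$ and otherwise moves by $\pm1$ with probabilities $(1\pm h)/2$. The reward at $x$ is $(1+\operatorname{sgn}x)/2$, where $\operatorname{sgn}0=0$.

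**Lemma 5.1.** *The value of this chain at $0$ is $\beta/2+J(h)$, where*

$$J(h)=\frac{\gamma\beta h}{2H}\tanh(B\operatorname{artanh}H),\qquad H=\sqrt{1-\gamma^2+\gamma^2h^2}.$$

*Moreover, for every $y>0$,*

$$J\Big(\frac y{1+y}\Big)\ge\tanh\Big(\frac B{\sqrt\beta}\Big)\Big(\frac1{\kappa y}+\frac2{\gamma\beta}\Big)^{-1}. \tag{12}$$

*Proof.* Put $p=(1+h)/2$, $q=(1-h)/2$ and $\varphi=\operatorname{artanh}H$. Then $2\gamma\sqrt{pq}\cosh\varphi=1$. The function $F=2V-\beta$ satisfies $F(\pm B)=\pm\beta$ and

$$F(x)=\operatorname{sgn}x+\gamma pF(x+1)+\gamma qF(x-1),\qquad|x|<B.$$

Let $E_x=\sinh((B-x)\varphi)/\sinh(B\varphi)$. Solving the recurrence on each side of $0$ gives, for $0\le x\le B$,

$$F(x)=\beta+(F(0)-\beta)(q/p)^{x/2}E_x,\qquad F(-x)=-\beta+(F(0)+\beta)(p/q)^{x/2}E_x .$$

The equation at $0$ becomes

$$F(0)=\gamma\beta h+\frac{F(0)E_1}{\cosh\varphi}=\gamma\beta h+F(0)\big(1-H\coth(B\varphi)\big).$$

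Hence $F(0)=2J(h)$.

For (12), note that $\varphi\ge H\ge\beta^{-1/2}$. When $h=y/(1+y)$, the triangle inequality in $\mathbb R^2$ gives

$$\frac Hh=\sqrt{(1-\gamma^2)(1+1/y)^2+\gamma^2}\le1+\frac{\sqrt{1-\gamma^2}}y .$$

Substituting these bounds into the formula for $J$ proves (12). ∎

The kernels with drifts $0$ and $h>0$ differ by relative error $h$, and $J(h)/h\to\kappa$ as $h\to0$ and $B\to\infty$. So the constant $\kappa$ in Lemma 4.4 is the best possible for every $\gamma$.

We now embed this chain in a learning problem. Put

$$
\zeta=\sqrt{1+2\log\tfrac1{2\delta}}-1,\qquad r_0=\max\Big\{\sqrt\lambda\,\tanh\frac\zeta{\sqrt n},\ \frac1{16}\sqrt{\frac vn}\Big\}.
$$

**Theorem 5.2.** *Fix $\gamma$, $L$, $\sigma_1,\dots,\sigma_m$ and $\lambda\in[\max_i\sigma_i^2,v]$ with $L^2\lambda\ge2$. Let $\delta\le1/4$, $n\ge24\ell$ and $B\ge1$, and put*

$$\epsilon_0=\tanh\Big(\frac B{\sqrt\beta}\Big)\Big(\frac1{\kappa Lr_0}+\frac2{\gamma\beta}\Big)^{-1}.$$

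*There are a family with two actions, at most $m+4B+3$ states and convex $\Theta$, and a deterministic sampling design with $n_k=n$, such that:*

1. *Assumptions 4.1–4.3 and the covariance bound $\lambda$ hold at every $\mu^*\in\Theta$, with $b\le2\sqrt v$.*
2. *For any estimator $\widehat Q$, some $\mu^*\in\Theta$ has $\Pr(\|Q^*-\widehat Q\|\ge\epsilon_0)>\delta$.*
3. *For any rule that outputs a policy $\hat\pi$, some $\mu^*\in\Theta$ has $\Pr(\|V^*-V^{\hat\pi}\|\ge2\epsilon_0)>\delta$.*

*The kernels are affine in $\mu$ if the first term attains the maximum in $r_0$.*

*Proof.* We have $\zeta+\zeta^2/2=\log(1/(2\delta))$. The hypotheses therefore give

$$\zeta\ge0.54,\qquad\frac{\zeta^2}n\le\frac1{12},\qquad0.97\,\frac{\zeta}{\sqrt n}\le\tanh\frac{\zeta}{\sqrt n}\le0.29. \tag{13}$$

*Step 1: the family.* The construction uses the following objects, which are chosen in Steps 2 and 3:

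* a partition of $\{1,\dots,m\}$ into groups $\mathcal G_1,\dots,\mathcal G_d$, each with $\sum_{i\in\mathcal G_j}\sigma_i^2\ge\lambda$;
* a number $\alpha\in(0,0.29]$;
* a set $\mathcal W\subseteq\{-\alpha,\alpha\}^d$ whose distinct points satisfy $\sqrt\lambda\,\|w-w'\|_2\ge2r_0$;
* labels $\tau:\mathcal W\to\{-1,1\}$.

Choose $c_i\in(0,\sigma_i]$ with $\sum_{i\in\mathcal G_j}c_i^2=\lambda$ for every $j$. For $w\in[-\alpha,\alpha]^d$ and $i\in\mathcal G_j$, put $\mu_i(w)=c_iw_j$. Let $\Theta$ be the image of this map. It is convex, and $\|\mu(w)-\mu(w')\|_2=\sqrt\lambda\,\|w-w'\|_2$.

Let $\eta=Lr_0/(1+Lr_0)$, and set $h(\mu(w))=\eta\tau(w)$ for $w\in\mathcal W$. This function is Lipschitz with constant $\eta/r_0=L(1-\eta)$. By McShane's extension theorem and truncation, it extends to a function $h:\Theta\to[-\eta,\eta]$ with the same constant.

The MDP contains two copies of the chain of Lemma 5.1, with drifts $h(\mu)$ and $-h(\mu)$, and further states $o_0,\dots,o_d$. The actions are $\pm1$ and matter only at $o_0$.

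* At $o_0$, action $a$ has the reward and transitions of state $0$ in the copy with drift $a\,h(\mu)$.
* At $o_j$ with $j\ge1$, the reward is $0$. The next state is the endpoint $YB$ of the first copy, where $Y\in\{-1,1\}$ has mean $w_j$.

For $i\in\mathcal G_j$, let $\mathcal U_i=\{o_j\}\times\mathcal A$ and $X_i=c_iY$. The design samples each of $o_1,\dots,o_d$ exactly $n$ times.

Assumption 4.2 holds, and $b_i\le2\sigma_i$. The covariance at $o_j$ has rank one and norm $(1-w_j^2)\lambda$. At $o_j$, each nonzero transition probability is at least $(1-\alpha)/2$ and is $1/(2\sqrt\lambda)$-Lipschitz in $\mu$. Assumption 4.3 holds there because $L\sqrt\lambda\,(1-\alpha)\ge0.71\sqrt2>1$. Every other nonconstant transition probability is at least $(1-\eta)/2$ and is $L(1-\eta)/2$-Lipschitz. This proves claim 1.

For $\mu^*=\mu(w)$ with $w\in\mathcal W$, Lemma 5.1 gives

$$Q^*(o_0,a)=\beta/2+a\,\tau(w)J(\eta),\qquad J(\eta)\ge\epsilon_0 .$$

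An estimate with error below $\epsilon_0$ reveals $\tau(w)$ as the sign of $\widehat Q(o_0,1)-\beta/2$. A policy with loss below $2\epsilon_0$ reveals it as $\hat\pi(o_0)$. So it suffices to show that every guess of $\tau(w)$ is wrong with probability greater than $\delta$ for some $w\in\mathcal W$.

Let $\mathbb E_0$ denote expectation over the data when $w=0$, and let $\Lambda_w$ be the likelihood ratio of $w$ against $0$.

*Step 2: the first term attains $r_0$.* Take $d=1$, $u=\zeta/\sqrt n$, $\alpha=\tanh u$, $\mathcal W=\{\pm\alpha\}$ and $\tau=\operatorname{sgn}$. Use the affine extension $h=\eta w/\alpha$.

When $w=0$, the sum of the observed signs is distributed as $W_n$, and $\Lambda_{\pm\alpha}=e^{\pm uW_n}/\cosh^nu$. By Jensen's inequality and $\mathbb E|W_n|\le\sqrt n$, the two error probabilities of any guess add up to at least

$$
\mathbb E_0\min\{\Lambda_\alpha,\Lambda_{-\alpha}\}=\frac{\mathbb Ee^{-u|W_n|}}{\cosh^nu}>e^{-u\sqrt n-nu^2/2}=2\delta .
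$$

One of them therefore exceeds $\delta$.

*Step 3: the second term is larger.* By (13), we then have $v>69\lambda$. Form the groups greedily, closing a group as soon as its variance sum reaches $\lambda$. At that moment its sum is below $2\lambda$. Add the leftover indices, whose sum is below $\lambda$, to the last group. Then $v<3\lambda d$, so $d>23$.

Put $\alpha=1/(4\sqrt n)$. Let $\mathcal W$ be a maximal subset of $\{\pm\alpha\}^d$ with pairwise Hamming distances greater than $d/4$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube. Hence $|\mathcal W|\ge e^{d/8}$. Distinct points satisfy

$$\sqrt\lambda\,\|w-w'\|_2\ge\alpha\sqrt{\lambda d}\ge\tfrac14\sqrt{v/(3n)}\ge2r_0 .$$

Placing signs on a packing to obtain a hard functional is an idea from functional estimation; see Nemirovski [16] and Koltchinskii and Zhilova [17]. For independent uniform labels,

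$$
\mathbb E_\tau\mathbb E_0\Big(\frac1{|\mathcal W|}\sum_{w\in\mathcal W}\tau(w)\Lambda_w\Big)^2=\frac{(1+\alpha^2)^{nd}}{|\mathcal W|}\le e^{-d/16}.
$$

Fix labels for which the inner expectation is at most $e^{-d/16}$. By the Cauchy–Schwarz inequality, any guess $T\in\{\pm1\}$, randomized or not, satisfies

$$\frac1{|\mathcal W|}\sum_{w}\tau(w)\,\mathbb E_wT=\mathbb E_0\Big[T\cdot\frac1{|\mathcal W|}\sum_w\tau(w)\Lambda_w\Big]\le e^{-d/32}<\frac12 .$$

Its average error probability over $\mathcal W$ thus exceeds $1/4\ge\delta$. ∎

The condition $L^2\lambda\ge2$ is mild in the class of [1], where $\lambda=v$. Suppose $X$ is also unbiased at some $\mu\neq\mu^*$. Assumption 4.3 then gives $|\mu_i-\mu_i^*|\le L\sigma_i\|\mu-\mu^*\|_2$ for each $i$, which forces $L^2v\ge1$.

Fix $\gamma$, $L$, $(\sigma_i)$ and $\lambda$. The *minimax error* $\epsilon^*(n,\delta)$ is the infimum of all $\epsilon$ for which every family admits an estimator with

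$$\Pr\big(n_k\ge n,\ \|Q^*-\widehat Q_k\|>\epsilon\big)\le\delta$$

for every $k$, every exploration rule, and every $\mu^*$ at which the assumptions hold with these constants.

**Corollary 5.3.** *Suppose $L^2\lambda\ge2$, $\delta\le1/4$ and $n\ge24\ell$. Then*

$$
\frac{\mathcal E}{62}\le\epsilon^*(n,\delta)\le3\mathcal E,\qquad\mathcal E:=\min\Big\{\gamma\beta,\ \gamma\beta^{3/2}L\,\frac{\sqrt v+\sqrt{\lambda\ell}}{\sqrt n}\Big\}.
$$

*If $\delta\to0$ and $\log(1/\delta)/n\to0$ with the other quantities fixed, then*

$$
\epsilon^*(n,\delta)=(1+o(1))\,\gamma\beta^{3/2}L\sqrt{\frac{\lambda\log(1/\delta)}{2(1+\gamma)\,n}}. \tag{14}
$$

*Proof.* Theorem 4.7(b), and Theorem 5.2 with $B\to\infty$, give

$$\Big(\frac1{\kappa Lr_0}+\frac2{\gamma\beta}\Big)^{-1}\le\epsilon^*(n,\delta)\le\frac12\,\omega(2Lr_2). \tag{15}$$

The right side is at most $3\mathcal E$, by the derivation of (9) and $\omega\le\gamma\beta$.

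Since $\zeta\ge0.54$, we have $\ell=\log8+\zeta+\zeta^2/2\le16\zeta^2$. With (13), this gives $\sqrt v+\sqrt{\lambda\ell}\le21\sqrt n\,r_0$. Also $\kappa\ge\gamma\beta^{3/2}/\sqrt8$. So the left side of (15) is at least $\mathcal E/(21\sqrt8+2)\ge\mathcal E/62$.

In the stated limit, $r_0$ and $r_2$ are both asymptotic to $\sqrt{2\lambda\log(1/\delta)/n}$, which tends to $0$. Both sides of (15) are then asymptotic to $\kappa L$ times this quantity, which is (14). ∎

When $\lambda=v$, $\Theta$ is convex and $b$ stays bounded, we also have $c_\Theta r_1\sim r_0$ in this limit. By Theorem 4.7(a), the plug-in estimator then attains (14). Its policy bound matches claim 3 of Theorem 5.2 as $B\to\infty$, including the constant.

**Remark 5.4.** The bound (1) does not hold for all $\delta$. Fix $\gamma\ge1/2$, and take $m=1$, $\sigma_1=\lambda=1$, $L=20$ and $B=\lceil\sqrt\beta\rceil$ in Theorem 5.2. The family is affine and $N$ is fixed. As $\delta\to0$ and $\ell/n\to0$, expression (1) equals $(2+o(1))\beta^{3/2}\sqrt{\ell/n}$. However, $\epsilon_0$ eventually exceeds $4\beta^{3/2}\sqrt{\ell/n}$, so no estimator achieves (1).

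The gap in [1] is the application of [2, Lemma 6] to $P_{\hat\mu_k}$. That lemma concerns empirical frequencies of samples drawn from the row in question. Theorem 4.7 does not use it.

## VI. AN ILLUSTRATIVE QUEUING EXAMPLE

Consider the queue with $G$ heterogeneous servers studied in [1], with rewards scaled to $[0,1]$. The next state is a function of the current state-action pair and of $m=G+1$ independent Bernoulli indicators, one for an arrival and one for each service completion. These indicators are the observations $X_i$. We can therefore take $\Theta=[0,1]^m$, $\lambda=1/4$ and $v=m/4$.

Let $c_0=\min_i\mu_i^*(1-\mu_i^*)$, and assume $c_0>0$. The product formula and the data processing inequality for $\chi^2$ give

$$\chi^2\big(P_\mu(\cdot|z)\,\|\,P(\cdot|z)\big)\le\exp\big(\|\mu-\mu^*\|_2^2/c_0\big)-1 .$$

If $\|\mu-\mu^*\|_2^2\le c_0$, the right side is at most $2\|\mu-\mu^*\|_2^2/c_0$, and we apply (11). Otherwise we use the trivial bound $\gamma\beta$. In both cases,

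$$\|Q^*_{P_\mu}-Q^*\|\le\gamma\beta^{3/2}\sqrt{2/c_0}\;\|\mu-\mu^*\|_2 .$$

By Lemma 4.6, for $\epsilon\le1$,

$$n=O\Big(\frac{\beta^3\,(G+\log(1/\delta))}{c_0\,\epsilon^2}\Big)$$

samples per parameter suffice, whatever the buffer size. The bound stated in [1] for this system is $O\big(\beta^4L^2\epsilon^{-2}\log^2(N/\delta)\big)$, where $N\ge4^G$. The new bound saves a factor of $\beta$ and is linear in the number of servers, where the earlier one is at least quadratic.

## VII. CONCLUSION

We determined the minimax error of estimating $Q^*$ in the structural framework of [1], up to a universal factor under the conditions of Corollary 5.3, and with its exact leading constant at high confidence. The upper bounds hold for every exploration rule and do not depend on the numbers of states and actions.

The optimality is a worst-case statement over families and exploration rules with a given $n_k$. Special families, such as tabular models sampled row by row, can admit smaller errors. The midpoint estimator needs the bounds $v$ and $\lambda$ and the level $\delta$, and we do not claim that it can be computed efficiently. The plug-in estimator needs none of these inputs, but its bound contains the range $b$ and has $v\ell$ in place of $v+\lambda\ell$. We leave open whether an efficient, tuning-free estimator attains (9) under adaptive exploration.
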